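\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\nin}{\noindent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Elementary Solution of the Mean Field\\ Gaussian Spin Glass at Zero External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\nin We give a short proof of the theorem of Barra, Genovese, Guerra and Tantari that the mean field spin glass with Gaussian spins, Gaussian pair couplings and quartic regularization has, at zero external field, a replica symmetric free energy at all temperatures. The proof uses integration by parts, a rotation of two replicas and the Gaussian Poincar\'e inequality. It needs no interpolation, no limit theorem for random matrices and no previous solution of the spherical model. The free energy of the corresponding spherical model, and the variational formula linking the two models, are obtained as consequences.
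\end{abstract}

\section*{Introduction}

Barra, Genovese, Guerra and Tantari \cite{BGGT} studied a Sherrington--Kirkpatrick model with Gaussian spins, stabilized by a quartic term. Their main theorem (Theorem 10 of the arXiv version) says that at zero field the limiting pressure equals its replica symmetric expression, and also equals a supremum over spherical models of varying radius. They prove the existence of the limit and the upper bound by two interpolations. For the lower bound they restrict the spins to a thin shell and quote the free energy of the spherical spin glass \cite{KTJ,T}.

The other proofs known to us go through the limiting spectrum of the couplings. Ben Arous, Dembo and Guionnet \cite{BDG} had treated soft spherical models by large deviations. Genovese and Tantari \cite{GT} combine the semicircle law and a bound on the extreme eigenvalues with an equivalence of ensembles. Lee and Lee \cite{LL} use steepest descent and eigenvalue rigidity, and also obtain the fluctuations. For the spherical model itself, the short proof of Banerjee \cite{Ba} (see also \cite{BeK}) uses the location of all the eigenvalues, a discretized Laplace method and the logarithmic potential of the semicircle law.

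Here we prove the whole theorem without these inputs. After a rescaling the model has one parameter $a$, and the derivative of the pressure is $-\bar\rho/2$, where $\bar\rho$ is the mean self-overlap. Let $m$ be the mean of the top eigenvalue of the couplings, which we treat as an unknown. We show that, up to vanishing errors,
\[
a\bar\rho\le 1,\qquad a+\bar\rho\ge m,\qquad\text{and one of the two is an equality.}
\]
As $a$ grows, the point $(a,\bar\rho)$ has to pass continuously from the line to the hyperbola, so these two curves are tangent. This gives at once $m=2$, the critical point $a=1$, and the value of $\bar\rho$ in both phases.

The key estimate, Proposition \ref{gap}, is the Hartree equation for the variances of the eigenmodes, with an error at most $4/\sqrt N$ for every coupling matrix and every temperature. The equation itself, and the picture of a multiplier that sticks to the top eigenvalue, go back to \cite{BK,KTJ}; for an Ising analogue at high temperature see \cite{EG}. We prove it by rotating two replicas into each other. With the fixed angle $\pi/4$ this is the method of duplicate variables of Percus and Lebowitz \cite{P,L}, applied to continuous spins in \cite{EMN}. We average over the angle instead. We have not found this estimate, or its use in the tangency argument, in the literature.

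\medskip
\nin Section 1 fixes the notation and removes one parameter.

\nin Sections 2 and 3 prove a sum rule and the key estimate, both at finite $N$.

\nin Section 4 contains the tangency argument.

\nin Section 5 deduces the replica symmetric formula by one integration.

\nin Section 6 derives the spherical formula and states the complete theorem.

\section{Definition of the Model}

Let $J_{ij}$, $1\le i,j\le N$, be independent $\mathcal N(0,1)$ variables. For $z\in\R^N$ the zero field Hamiltonian is
\[
H_N(z)=-\frac1{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}z_iz_j=-\frac12\,z\cdot Wz,\qquad W=\frac{J+J^T}{\sqrt{2N}} .
\]
We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the operator norm. For $\beta>0$ and $\lambda\in\R$, the pressure of the Gaussian model is
\[
A^g_N(\beta,\lambda)=\frac1N\E\log\int\frac{dz}{(2\pi)^{N/2}}
\exp\Big(-\beta H_N(z)-\frac{\beta^2}{4N}|z|^4+\frac{\lambda-1}{2}|z|^2\Big).
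\]
If $\nu_R$ is the uniform probability on the sphere of radius $R\sqrt N$, the pressure of the spherical model is
\[
A^{sf}_N(\beta,R)=\frac1N\E\log\int e^{-\beta H_N(z)}\,d\nu_R(z).
\]
We do not assume that either pressure has a limit. The replica symmetric expression of \cite{BGGT} is
\[
A^g_{RS}(\beta,\lambda)=\inf_q\Big(\log\sigma+\frac12\beta^2q\sigma^2+\frac{\beta^2}4q^2\Big),
\qquad \sigma=(1-\lambda+\beta^2q)^{-1/2},
\]
the infimum being over $q\ge0$ with $1-\lambda+\beta^2q>0$. The $q$-derivative of the bracket is $\frac12\beta^2q(1-\beta^2\sigma^4)$, so the minimum is at $\bar q=(\beta-1+\lambda)_+/\beta^2$. In terms of $a=(1-\lambda)/\beta$, this gives
\begin{equation}\label{RS}
A^g_{RS}(\beta,\lambda)=P(a)-\frac12\log\beta,\qquad
P(a)=\begin{cases}\frac12(1-a)+\frac14(1-a)^2,&a\le1,\\[2pt] -\frac12\log a,&a\ge1.\end{cases}
\end{equation}
Note that $P'=-u/2$, where
\[
u(a)=2-a\quad(a\le1),\qquad u(a)=1/a\quad(a\ge1).
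\]
The function $u$ is a decreasing bijection from $\R$ onto $(0,\infty)$. In particular $P$ is convex.

The substitution $z\to z/\sqrt\beta$ puts the true pressure in the same form:
\begin{equation}\label{scale}
A^g_N(\beta,\lambda)=P_N(a)-\frac12\log\beta,\qquad P_N(a)=\frac1N\E\log Z_N(a),
\end{equation}
\[
Z_N(a)=\int\frac{dz}{(2\pi)^{N/2}}\exp\Big(\frac12\,z\cdot Wz-\frac a2|z|^2-\frac1{4N}|z|^4\Big).
\]
So our task is to prove that $P_N(a)\to P(a)$ for every $a\in\R$.

Let $\omega$ be the Boltzmann state of $Z_N(a)$, and $\Omega=\omega\otimes\omega$ the state of two replicas. With the self-overlap $r=|z|^2/N$ and the overlap $q_{12}=z^{(1)}\cdot z^{(2)}/N$, we set
\[
\rho=\omega(r),\qquad Q=\Omega(q_{12}^2)=\frac1{N^2}\sum_{i,j}\omega(z_iz_j)^2 .
\]
Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $W$, let $x_1,\dots,x_N$ be the coordinates of $z$ in a corresponding orthonormal eigenbasis, and let $v_i=\omega(x_i^2)>0$. The state $\omega$ is even in each $x_i$, hence
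\begin{equation}\label{modes}
\rho=\frac1N\sum_iv_i,\qquad Q=\frac1{N^2}\sum_iv_i^2\le\rho^2 .
\end{equation}
Finally, the three averages that we shall determine are
\[
\bar\rho_N(a)=\E\rho,\qquad \bar Q_N(a)=\E Q,\qquad m_N=\E\mu_1 .
\]

\section{A Sum Rule for the Overlaps}

We integrate by parts once in the spins and once in the couplings. The logarithmic derivative in $x_i$ of the density of $\omega$ is $-(a+r-\mu_i)x_i$. Therefore
\begin{equation}\label{ibp}
\omega\big((a+r-\mu_i)x_i^2\big)=1,
\end{equation}
and the average over $i$ reads
\begin{equation}\label{virial}
a\rho+\omega(r^2)-\frac1N\omega(z\cdot Wz)=1 .
\end{equation}
In particular $\omega(r^2)\le1+(\mu_1-a)\rho\le1+|\mu_1-a|\,\omega(r^2)^{1/2}$, whence
\begin{equation}\label{apriori}
\rho\le\omega(r^2)^{1/2}\le1+|\mu_1-a| .
\end{equation}
By dominated convergence, $\bar\rho_N$ is continuous and $P_N'=-\bar\rho_N/2$. The bound \eqref{apriori} also shows that $\omega(z_iz_j)$ and its first derivatives grow at most polynomially in $J$. So the usual Gaussian integration by parts applies:
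\begin{align*}
\frac1N\E\,\omega(z\cdot Wz)&=\frac{2}{N\sqrt{2N}}\sum_{i,j}\E\,\partial_{J_{ij}}\omega(z_iz_j)\\
&=\frac1{N^2}\sum_{i,j}\E\big(\omega(z_i^2z_j^2)-\omega(z_iz_j)^2\big)=\E\,\omega(r^2)-\bar Q_N .
\end{align*}
When we take the expectation of \eqref{virial}, the terms in $r^2$ cancel and we obtain

\begin{proposition}\label{sum}
For every $N$ and every $a\in\R$,
\[
a\,\bar\rho_N(a)+\bar Q_N(a)=1 .
\]
\end{proposition}

\section{Rotation of Two Replicas}

In this section $W$ is an arbitrary real symmetric matrix, $a$ is any real number, and
\[
\eps=4/\sqrt N .
\]
We want to replace $r$ by its mean $\rho$ in \eqref{ibp}. Call $x$ and $y$ the coordinates of two replicas in the eigenbasis, and let $d=r(x)-r(y)$.

\begin{lemma}\label{rot}
Let $g\ge0$ be an $\Omega$-integrable function of $x_1^2+y_1^2,\dots,x_N^2+y_N^2$. Then
\[
\Omega(g\,d^2)\le\eps^2\,\Omega(g).
\]
\end{lemma}

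\begin{proof}
Since $r(x)^2+r(y)^2=\frac12(r(x)+r(y))^2+\frac12d^2$, the density of $\Omega$ has the form $w\,e^{-Nd^2/8}$, where $w$ too depends only on the sums $x_i^2+y_i^2$. The rotation
\[
(x,y)\longmapsto(x\cos\theta+y\sin\theta,\ y\cos\theta-x\sin\theta)
\]
preserves $g$, $w$ and Lebesgue measure, and turns $d$ into $d\cos2\theta+2q_{12}\sin2\theta$. Thus it turns $Nd^2/8$ into $\kappa\sin^2(2\theta+\theta_0)$, where $\kappa\ge0$ and $\theta_0$ depend only on $(x,y)$. Averaging over $\theta\in[0,2\pi]$, we find
\[
\Omega(g)=\int g\,w\,I(\kappa)\,dx\,dy,\qquad
\Omega\big(g\,e^{Nd^2/16}\big)=\int g\,w\,I(\kappa/2)\,dx\,dy,
\]
with $I(\kappa)=\frac2\pi\int_0^{\pi/2}e^{-\kappa\sin^2\phi}\,d\phi$. Put $\phi=2\psi$. As $2\cos^2\psi\ge1$ on $[0,\pi/4]$,
\[
I(\kappa/2)=\frac4\pi\int_0^{\pi/4}e^{-2\kappa\sin^2\psi\cos^2\psi}\,d\psi\le2I(\kappa).
\]
Hence $\Omega(g\,e^{Nd^2/16})\le2\Omega(g)$, and $e^t\ge1+t$ concludes the proof.
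\end{proof}

\begin{proposition}\label{gap}
For every real symmetric $W$, every $a\in\R$ and every $i$,
\[
\Big|\frac1{v_i}-(a+\rho-\mu_i)\Big|\le\eps .
\]
\end{proposition}

\begin{proof}
By \eqref{ibp},
\[
1-(a+\rho-\mu_i)v_i=\omega(r\,x_i^2)-\omega(r)\,\omega(x_i^2)=\tfrac12\,\Omega\big((x_i^2-y_i^2)\,d\big).
\]
Take $g=x_i^2+y_i^2$. By Cauchy--Schwarz and Lemma \ref{rot}, the right side is at most $\frac12\Omega(g|d|)\le\frac12\eps\Omega(g)=\eps v_i$ in absolute value. Divide by $v_i$.
\end{proof}

\section{Thermodynamic Limit of the Overlaps}

We return to random couplings. From now on $C$ denotes constants that are independent of $N$ and uniform for $a$ in bounded sets. Define
\[
\Delta=a+\rho-\mu_1,\qquad D_N(a)=\E\Delta=a+\bar\rho_N(a)-m_N .
\]
Proposition \ref{gap} gives $-\eps\le\Delta\le1/v_i+\eps$ for every $i$. We draw two consequences. First, $D_N(1)\ge-\eps$, while $\bar\rho_N(1)\le1$ by the sum rule. Since $\mu_1\ge W_{11}$, which is centered, we get
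\begin{equation}\label{m}
0\le m_N\le2+\eps .
\end{equation}
Second, multiplying $|\Delta|\le1/v_i+\eps$ by $v_i^2/N^2$ and summing, we get from \eqref{modes}
\begin{equation}\label{slack}
|\Delta|\,Q\le\frac\rho N+\eps Q .
\end{equation}

To carry \eqref{slack} over to the averages we use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}: $\Var F\le\E|\nabla F|^2$ for a $C^1$ function $F$ of independent standard Gaussian variables. By smoothing, it also holds for locally Lipschitz $F$ whose gradient has polynomial growth.

\begin{lemma}\label{alt}
We have $\E\mu_1^4\le C$, $\Var\rho\le C/N$ and
\[
|D_N(a)|\,\bar Q_N(a)\le C/\sqrt N .
\]
\end{lemma}

\begin{proof}
A function of $W$ which is $1$-Lipschitz for the operator norm is $\sqrt{2/N}$-Lipschitz in $J$, so its variance is at most $2/N$. By Weyl's inequality $|\mu_i-\mu_i'|\le\|W-W'\|$, this applies to $\mu_1$. In the same way $\Var(\mu_1^2)\le\frac8N\E\mu_1^2$. With \eqref{m} this gives $\E\mu_1^4\le C$, and then $\E Q^2\le\E\rho^4\le C$ by \eqref{modes} and \eqref{apriori}.

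Next, take two symmetric matrices $W,W'$ with, say, $\rho\ge\rho'$. Then $v_i\ge v_i'$ for some $i$, and Proposition \ref{gap} yields
\[
a+\rho-\mu_i-\eps\le\frac1{v_i}\le\frac1{v_i'}\le a+\rho'-\mu_i'+\eps .
\]
Thus $|\rho-\rho'|\le\|W-W'\|+2\eps$. It follows that $\rho$ is within $2\eps$ of the $1$-Lipschitz function $W\mapsto\inf_{W'}\big(\rho(W')+\|W-W'\|\big)$ (McShane's formula). Hence $\Var\rho\le C/N$, and so $\Var\Delta\le C/N$. Finally, by \eqref{slack},
\[
|D_N|\,\bar Q_N\le\E\big(|\Delta|Q\big)+\big(\Var\Delta\cdot\E Q^2\big)^{1/2}\le C/\sqrt N .\qedhere
\]
\end{proof}

\nin So at each $a$ one of $D_N$ and $\bar Q_N$ is small. Continuity in $a$ decides which.

\begin{theorem}\label{lim}
As $N\to\infty$ we have $m_N\to2$ and, for every $a\in\R$,
\[
\bar Q_N(a)\to(1-a)_+^2,\qquad\bar\rho_N(a)\to u(a).
\]
\end{theorem}

\begin{proof}
The sum rule can be written as
\begin{equation}\label{quad}
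aD_N+\bar Q_N=a^2-m_Na+1 .
\end{equation}
Consider the difference $U_N=aD_N-\bar Q_N$, which is continuous in $a$. By Lemma \ref{alt},
\begin{equation}\label{square}
U_N(a)^2-(a^2-m_Na+1)^2=-4aD_N\bar Q_N\longrightarrow0
\end{equation}
uniformly on bounded sets. The sum rule gives $\bar Q_N(0)=1$ and $\bar Q_N(3)\le1$. Hence $U_N(0)=-1$, while $U_N(3)\ge3(3-m_N)-1>0$ for large $N$, by \eqref{m}. So $U_N$ vanishes at some $a_N\in(0,3)$, and \eqref{square} gives
\[
(a_N-1)^2+(2-m_N)a_N\longrightarrow0 .
\]
The second term is at least $-3\eps$. Therefore $a_N\to1$, and then $m_N\to2$.

Now \eqref{square} says that $|U_N(a)|\to(a-1)^2$ uniformly on bounded sets. On any compact interval not containing $1$, the function $U_N$ therefore has constant sign for large $N$. Its signs at $0$ and at $3$ show that $U_N(a)\to(a-1)|a-1|$ for every $a$. Subtracting this from \eqref{quad}, we find $\bar Q_N(a)\to(1-a)_+^2$.

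For $a\ge1$ this limit is zero, and the sum rule gives $\bar\rho_N\to1/a$. For $a<1$ it is positive, so $D_N\to0$ by Lemma \ref{alt}, that is, $\bar\rho_N\to2-a$.
\end{proof}

\section{The Replica Symmetric Formula}

It remains to integrate in $a$. The functions $\bar\rho_N$ are uniformly bounded on bounded sets, by \eqref{apriori} and Lemma \ref{alt}. So Theorem \ref{lim} gives, for all $a$ and $b$,
\[
(P_N-P)(a)-(P_N-P)(b)=\frac12\int_a^b\big(\bar\rho_N(t)-u(t)\big)\,dt\longrightarrow0 .
\]
For $b\ge1$, let $\E_z$ be the average over independent $z_i\sim\mathcal N(0,1/b)$. Then
\[
(P_N-P)(b)=\frac1N\E\log\E_z\,e^{X},\qquad X=\frac12\,z\cdot Wz-\frac{|z|^4}{4N}.
\]
For fixed $z$ the first term of $X$ is a centered Gaussian variable of variance $|z|^4/(2N)$, so $\E e^X=1$. Moreover $\E\,\E_zX=-(N+2)/(4b^2)$. Jensen's inequality, used once in each direction, gives
\[
-\frac3{4b^2}\le(P_N-P)(b)\le0 .
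\]
Letting first $N\to\infty$ and then $b\to\infty$, we conclude that $P_N(a)\to P(a)$. In view of \eqref{RS} and \eqref{scale}, this proves

\begin{theorem}\label{RSthm}
At zero external field, for all $\beta>0$ and $\lambda\in\R$, the pressure $A^g_N(\beta,\lambda)$ converges to $A^g_{RS}(\beta,\lambda)$.
\end{theorem}

\section{The Spherical Model}

The theorem of \cite{BGGT} also expresses the limit through the spherical pressure. Since the self-overlap concentrates, that pressure can be read off from the Gaussian one. This is the usual equivalence of ensembles; the resulting inverse Legendre formula appears in \cite[Remark 1]{GT}. Put
\[
f_N(t)=\frac1N\log\int e^{\,t\,z\cdot Wz/2}\,d\nu_1(z),\qquad\text{so that}\quad A_N^{sf}(\beta,R)=\E f_N(\beta R^2).
\]

\begin{proposition}\label{sph}
Let $b\in\R$ and $t=u(b)$. Then
\[
\lim_{N\to\infty}\E f_N(t)=P(b)+\frac{bt}2+\frac{t^2}4-\frac12\log t-\frac12 .
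\]
\end{proposition}

\begin{proof}
We work with the state $\omega$ at parameter $b$. In polar coordinates, the law of $r$ under $\omega$ has density $e^{NL_N(s)}$, $s>0$, where
\[
L_N(s)=f_N(s)-\frac{bs}2-\frac{s^2}4+\Big(\frac12-\frac1N\Big)\log s+c_N-\frac1N\log Z_N(b)
\]
and $c_N=\frac1N\log\big((N/2)^{N/2}/\Gamma(N/2)\big)\to\frac12$. As $P_N(b)\to P(b)$, we have to show that $\E L_N(t)\to0$.

We have $|f_N'|\le\|W\|/2$, and $\E\|W\|\le2\,\E|\mu_1|\le C$ because $W$ and $-W$ have the same law. For $0<\eta<t/2$, integration of the density over $[t-\eta,t+\eta]$ gives
\[
\Big|L_N(t)-\frac1N\log\frac{\omega(|r-t|\le\eta)}{2\eta}\Big|\le C\eta\,(1+\|W\|).
\]
By Lemma \ref{rot} with $g=1$, Lemma \ref{alt} and Theorem \ref{lim},
\[
\E\,\omega\big((r-t)^2\big)=\tfrac12\E\,\Omega(d^2)+\Var\rho+(\bar\rho_N(b)-t)^2\longrightarrow0 .
\]
So $\omega(|r-t|\le\eta)\to1$ in probability. Since $\eta$ is arbitrary, $L_N(t)\to0$ in probability.

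Finally $|\nabla_Jf_N(t)|^2\le t^2/(2N)$ and $|\nabla_J\frac1N\log Z_N(b)|^2=Q/(2N)$. The Poincar\'e inequality gives $\Var L_N(t)\to0$, and hence $\E L_N(t)\to0$.
\end{proof}

Every $t>0$ equals $u(b)$ for exactly one $b$. So $A^{sf}(\beta,R)=\lim_NA^{sf}_N(\beta,R)$ exists for all $\beta,R>0$. With $t=\beta R^2$, substituting $b=1/t$ or $b=2-t$ recovers the formula of \cite{KTJ}:
\[
A^{sf}(\beta,R)=\frac{t^2}4\quad(t\le1),\qquad A^{sf}(\beta,R)=t-\frac12\log t-\frac34\quad(t\ge1).
\]
Moreover, with $\beta R^2=u(b)$ and $a=(1-\lambda)/\beta$, Proposition \ref{sph} reads
\[
A^{sf}(\beta,R)-\frac{\beta^2R^4}4+\frac{(\lambda-1)R^2}2+\log R+\frac12
=P(b)+(a-b)P'(b)-\frac12\log\beta .
\]
Since $P$ is convex, the right side is largest at $b=a$, where it equals $A^g_{RS}(\beta,\lambda)$. Together with Theorem \ref{RSthm}, this is the full statement of \cite[Theorem 10]{BGGT}.

\begin{theorem}\label{main}
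At zero external field, for all $\beta>0$, $\lambda\in\R$ and $R>0$, the limits $A^g(\beta,\lambda)=\lim_NA^g_N(\beta,\lambda)$ and $A^{sf}(\beta,R)=\lim_NA^{sf}_N(\beta,R)$ exist, and
\begin{align*}
A^g(\beta,\lambda)&=A^g_{RS}(\beta,\lambda)\\
&=\sup_{R>0}\Big[A^{sf}(\beta,R)-\frac{\beta^2R^4}4+\frac{(\lambda-1)R^2}2+\log R+\frac12\Big].
\end{align*}
The common value is $-\frac12\log(1-\lambda)$ if $\beta\le1-\lambda$. Otherwise it is $-\frac12\log\beta+\frac12\beta\bar q+\frac14\beta^2\bar q^2$, with $\bar q=(\beta-1+\lambda)/\beta^2$.
\end{theorem}

\nin At $\beta=0$ the model is defined only for $\lambda<1$, and then all three expressions equal $-\frac12\log(1-\lambda)$ by inspection.

\section{Conclusions and Outlooks}

The solution of the model has been reduced to two relations at finite volume, Propositions \ref{sum} and \ref{gap}. A single continuity argument then covers both phases and the critical line. The edge of the spectrum and the spherical pressure, which earlier proofs take as inputs, come out along the way. The argument also identifies the order parameter: in the original variables, Theorem \ref{lim} says that the mean square overlap converges to $\bar q^2$ for all $\beta>0$ and $\lambda\in\R$.

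We have used the Gaussian law of the couplings, the quartic form of the regularization and the absence of a field. The spectral methods of \cite{BDG,GT,LL} cover more general couplings or confining potentials, and the interpolation of \cite{BGGT} gives the upper bound already at finite $N$. We do not claim these further results. Since Proposition \ref{gap} holds for every symmetric matrix, it may be useful for other ensembles of couplings, whenever a substitute for the sum rule is available.

\begin{thebibliography}{99}

\bibitem{Ba} D. Banerjee, \textit{A short proof of free energy limit of two spin spherical Sherrington-Kirkpatrick model at any temperature}, arXiv:2508.06298 (2025).

\bibitem{BGGT} A. Barra, G. Genovese, F. Guerra, D. Tantari, \textit{A solvable mean field model of a Gaussian spin glass}, arXiv:1109.4069 (2011).

\bibitem{BeK} D. Belius, N. Kistler, \textit{The TAP-Plefka variational principle for the spherical SK model}, Comm. Math. Phys. \textbf{367}, 991 (2019).

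\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet, \textit{Aging of spherical spin glasses}, Probab. Theory Related Fields \textbf{120}, 1 (2001).

\bibitem{BK} T. H. Berlin, M. Kac, \textit{The spherical model of a ferromagnet}, Phys. Rev. \textbf{86}, 821 (1952).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \textit{Concentration Inequalities}, Oxford University Press (2013).

\bibitem{EG} A. El Alaoui, J. Gaitonde, \textit{Bounds on the covariance matrix of the Sherrington-Kirkpatrick model}, arXiv:2212.02445 (2022).

\bibitem{EMN} R. S. Ellis, J. L. Monroe, C. M. Newman, \textit{The GHS and other correlation inequalities for a class of even ferromagnets}, Comm. Math. Phys. \textbf{46}, 167 (1976).

\bibitem{GT} G. Genovese, D. Tantari, \textit{Legendre duality of spherical and Gaussian spin glasses}, arXiv:1409.0062 (2014).

\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, R. C. Jones, \textit{Spherical model of a spin glass}, Phys. Rev. Lett. \textbf{36}, 1217 (1976).

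\bibitem{L} J. L. Lebowitz, \textit{GHS and other inequalities}, Comm. Math. Phys. \textbf{35}, 87 (1974).

\bibitem{LL} J. O. Lee, S. Lee, \textit{Free energy fluctuation of soft spherical Sherrington-Kirkpatrick model}, arXiv:2609.17971 (2026).

\bibitem{P} J. K. Percus, \textit{Correlation inequalities for Ising spin lattices}, Comm. Math. Phys. \textbf{40}, 283 (1975).

\bibitem{T} M. Talagrand, \textit{Free energy of the spherical mean field model}, Probab. Theory Related Fields \textbf{134}, 339 (2006).

\end{thebibliography}

\end{document}
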